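# Deconvolution for singular error densities: a short proof of the $\mathbb L^1$ oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau and Sart proved an oracle inequality for density deconvolution under the $\mathbb L^1$ loss on $[0,1]$. It applies when the Fourier transform of the known error density has no zero and decays no faster than $|t|^{-\beta}$ with $\beta<1/2$, the observations have a bounded density, and the functions of the model cross each other a limited number of times. We give a short, self-contained proof with explicit constants, which uses neither chaining nor deviation inequalities. A separate argument shows that, under the same assumptions, the logarithmic factor in the inequality can be removed.

*2020 Mathematics Subject Classification.* 62G05, 62G07.
*Keywords.* Density deconvolution, median of means, minimum distance estimation.

## 1. Introduction

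We observe an independent sample $Y_1,\dots,Y_n$ from the law of
$$Y=X+\varepsilon ,$$
where $X$ and $\varepsilon$ are independent real random variables. The density $q$ of the error $\varepsilon$ is known. The density $f_0$ of $X$ is to be estimated on $[0,1]$.

Rates of convergence for smooth $f_0$ were obtained by Fan [7]. See [11] for an account of the subject and [13] for recent multivariate results in $\mathbb L^1$. When the Fourier transform of $q$ decays like $|t|^{-\beta}$ with $\beta<1/2$, the probability of a fixed interval can be estimated at the parametric rate [4, 8, 11]. Uniformity over intervals is more delicate, since the natural estimators are averages of functions that may be unbounded. Söhl and Trabs [14] obtain a uniform central limit theorem by smoothing, under further conditions on $f_0$ and $q$.

For $\beta<1/2$, Marteau and Sart [10, Theorem 6] established a non-asymptotic oracle inequality for models with a crossing property (Assumption 2 below). It requires of $f_0$ only that $f_0*q$ be bounded. They estimate interval probabilities by Fourier inversion, stabilize the estimates by medians of means, and conclude with the minimum distance method of [6, 15]. The technical core of their proof is a chaining argument. Each probability is expanded in a telescoping series along grids that depend on the number of components of the set. Each term has its own confidence level, and the resulting deviation inequalities are combined over all grids. We know of no other proof of their theorem.

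We keep their three-stage plan and show that the chaining argument can be dropped. The logarithm in their bound already pays for a maximum over all the intervals of one grid, fine enough for rounding errors to be negligible. The obstacle is that this grid must be very fine when $\beta$ is near $1/2$, whereas the theorem has a leading constant free of $\beta$. We therefore split the Fourier estimator into low and high frequencies. The first part behaves as if there were no noise, and only the second needs the very fine grid.

Each part is then handled by a single finite maximum, whose expectation is bounded by an elementary moment inequality for the median. There is no confidence parameter and no exceptional event, so the final renormalization of the estimator in [10] also disappears. The resulting Theorem 2 contains [10, Theorem 6], and its proof, in Sections 5.1 to 5.4, uses no result of [10].

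As a complement, Theorem 3 removes the logarithm under the same assumptions, at the price of a sum over dyadic scales. Marteau and Sart expected this to be possible for piecewise constant densities [10, Section 3.2]. The proof of Theorem 2 does not depend on this complement.

We write $f^\star(t)=\int e^{itx}f(x)\,\mathrm dx$ for the Fourier transform, extended as usual to $\mathbb L^2(\mathbb R)$, and set
$$d_1(f,g)=\int_0^1|f-g|,\qquad P(A)=\int_Af_0,\qquad M=\|f_0*q\|_\infty .$$
We suppose that $M<\infty$, the risk bounds being void otherwise. The set of intervals $[a,b)$ with $0\le a\le b\le1$ is denoted by $\mathcal J$, and $|I|$ is the length of $I$. The class $\mathcal I_d$ consists of the unions of at most $d$ members of $\mathcal J$ with dyadic rational endpoints. The class $\mathcal I_\infty=\bigcup_{d\ge1}\mathcal I_d$ is countable.

Section 2 states two preliminary facts and Section 3 the risk bounds. The estimator is constructed in Section 4. All proofs are in Section 5.

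## 2. Preliminaries

### 2.1. Assumption on the error density

The following condition, taken from [10], is in force throughout.

**Assumption 1.** The function $q^\star$ has no zero and, for some constants $\kappa_1,\kappa_2$ and some $\beta\in(0,1/2)$,
$$|q^\star(t)|^{-2}\le\kappa_1+\kappa_2|t|^{2\beta},\qquad t\in\mathbb R .$$

Both $\kappa_1$ and $\kappa_2$ are positive, since $q^\star(0)=1$ and $q^\star$ tends to $0$ at infinity. As $q$ is known, so are $\kappa_1,\kappa_2,\beta$. Our estimators, unlike that of [10], use their values. They do not use $M$.

### 2.2. Estimation of a probability

We split the unbiased estimator of [10, Section 2.2] and [11, Section 2.7.2] according to the dominant term in Assumption 1. Let
$$T_1=\{t:\kappa_2|t|^{2\beta}\le\kappa_1\},\qquad T_2=\mathbb R\setminus T_1 .$$
For $I\in\mathcal J$ and $i\in\{1,2\}$, define $\psi_{i,I}$ by
$$\psi_{i,I}^\star=\mathbb 1_{T_i}\,\mathbb 1_I^\star\big/\,\overline{q^\star}. \tag{1}$$
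We also set
$$s_1=\tfrac12,\qquad s_2=\tfrac12-\beta,\qquad \sigma_1^2=2M\kappa_1,\qquad \sigma_2^2=2M\kappa_2/s_2,\qquad c_\beta=\big(\tfrac12-\beta\big)^{-2}.$$

**Proposition 1.** *Under Assumption 1, formula (1) defines real-valued functions in $\mathbb L^2(\mathbb R)$. The maps $\mu_i(I)=\mathbb E[\psi_{i,I}(Y)]$ are finitely additive on $\mathcal J$, their sum is $P$, and*
$$\mu_i(I)^2\le\mathbb E\big[\psi_{i,I}(Y)^2\big]\le\sigma_i^2|I|^{2s_i}. \tag{2}$$

We fix finite Borel versions of these functions, with $\psi_{i,\emptyset}=0$.

### 2.3. Moments of a median of means

Let $\psi$ be a real Borel function and $m\ge1$ an integer. Fix $2m-1$ disjoint blocks of $b=\lfloor n/(2m)\rfloor$ observations. Let $Z_k$ be the average of $\psi$ over the $k$-th block, with $Z_k=0$ if $b=0$. We denote the median of $Z_1,\dots,Z_{2m-1}$ by $\operatorname{Med}_m(\psi)$. This estimator goes back to [12]; see also [5].

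**Lemma 1.** *If $\mathbb E[\psi(Y)^2]\le v^2$ with $v\geq 0$, then*
$$\Big(\mathbb E\big|\operatorname{Med}_m(\psi)-\mathbb E[\psi(Y)]\big|^{2m}\Big)^{1/(2m)}\le4v\sqrt{m/n}.$$

The gain of moments by a median is classical. Our proof is a moment version of the usual count over subsets, found for instance in [1, Lemma 3.1].

## 3. Non-asymptotic risk bounds

### 3.1. Assumption and main result

A model $\mathcal F$ is a non-empty set of non-negative integrable functions that vanish outside $[0,1]$. We impose the condition of [10], which is related to the notion of extremal point in [2, 3].

**Assumption 2.** There are positive integers $(d_f)_{f\in\mathcal F}$ such that, for all $f,g\in\mathcal F$, the set $[f>g]=\{x\in[0,1]:f(x)>g(x)\}$ is a union of at most $\min\{d_f,d_g\}$ intervals. In addition, $\mathcal F$ has an at most countable subset $\overline{\mathcal F}$ such that each $f\in\mathcal F$ is a $d_1$-limit of functions $g\in\overline{\mathcal F}$ with $d_g\le d_f$.

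**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $n\ge2$. There is an estimator $\hat f$ with values in $\mathcal F$ such that, for every density $f_0$ with $M=\|f_0*q\|_\infty<\infty$,*
$$\mathbb E\big[d_1(f_0,\hat f)\big]\le\inf_{f\in\mathcal F}\Bigg\{3\,d_1(f_0,f)+140\sqrt{M\,\frac{\big(\kappa_1d_f+c_\beta\kappa_2d_f^{1+2\beta}\big)\log n}{n}}\Bigg\}+\frac1n .$$

Theorem 6 of [10] asserts the existence of an estimator with risk at most
$$5\inf_{f\in\mathcal F}\Bigg\{d_1(f_0,f)+c\sqrt{M\,\frac{\big(\kappa_1d_f+c_\beta\kappa_2d_f^{1+2\beta}\big)\log(nd_f)}{n}}+\frac1n\Bigg\},$$
for some universal $c$ and some $c_\beta$ depending only on $\beta$. For $n\ge2$, this follows from Theorem 2 with $c=28$. For $n=1$, the bound is at least $5$, while the zero estimator has loss at most $1$.

### 3.2. Removing the logarithm

**Theorem 3.** *Under the assumptions of Theorem 2, there is an estimator $\tilde f$ with values in $\mathcal F$ such that, for every density $f_0$ with $M<\infty$,*
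$$\mathbb E\big[d_1(f_0,\tilde f)\big]\le\inf_{f\in\mathcal F}\Bigg\{3\,d_1(f_0,f)+1360\sqrt{M\,\frac{\kappa_1d_f+c_\beta^2\kappa_2d_f^{1+2\beta}}{n}}\Bigg\}+\frac1n .$$

For direct observations, a bound with the factor $3$ and no logarithm is given in [3, Theorem 1].

As an example, let $\mathcal F$ consist of the densities on $[0,1]$ that are piecewise constant on some partition into at most $r$ intervals. The common refinement of two such partitions has fewer than $2r$ cells, and $\mathbb L^1$ is separable. Assumption 2 therefore holds with $d_f=2r$. For $f_0\in\mathcal F$, Theorem 3 gives
$$\mathbb E\big[d_1(f_0,\tilde f)\big]\le C\,M^{1/2}\,r^{1/2+\beta}\,n^{-1/2},$$
where $C$ depends only on $\kappa_1,\kappa_2,\beta$. The term $1/n$ is absorbed because $1=P([0,1))\le\sigma_1+\sigma_2$ by Proposition 1. This is the bound of [10, Section 3.2] without its logarithm.

## 4. Estimation procedure

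### 4.1. Probability estimators

For $i\in\{1,2\}$, let
$$m_i=\lceil(\log_2n)/s_i\rceil ,$$
and cut $[0,1)$ into $2^{m_i}$ cells of equal length belonging to $\mathcal J$. For $I\in\mathcal J$, let $I^{(i)}$ be the union of the cells contained in $I$. It is an interval, possibly empty.

If $A\in\mathcal I_\infty$ has connected components $I_1,\dots,I_k$ with $k\le n$, we set
$$\widehat P(A)=\sum_{l=1}^k\sum_{i=1}^2\operatorname{Med}_{m_i}\big(\psi_{i,I_l^{(i)}}\big).$$
If $A$ has more than $n$ components, we set $\widehat P(A)=0$.

**Proposition 4.** *Under Assumption 1, for all $n\ge2$ and $d\ge1$,*
$$\mathbb E\Big[\sup_{A\in\mathcal I_d}\big|\widehat P(A)-P(A)\big|\Big]\le35\sqrt{M\,\frac{\big(\kappa_1d+c_\beta\kappa_2d^{1+2\beta}\big)\log n}{n}} .$$

### 4.2. Density estimator

For a real function $\nu$ on $\mathcal I_\infty$, not necessarily additive, let
$$\|\nu\|_{(d)}=\sup_{A,B\in\mathcal I_d}|\nu(A)-\nu(B)| .$$
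This quantity satisfies the triangle inequality and is non-decreasing in $d$. We identify an integrable function $f$ with the map $A\mapsto\int_Af$, and define
$$\gamma(f)=\|f-\widehat P\|_{(d_f)},\qquad f\in\overline{\mathcal F}.$$
The estimator $\hat f$ is the first element, in a fixed enumeration of $\overline{\mathcal F}$, for which
$$\gamma(\hat f)\le\inf_{f\in\overline{\mathcal F}}\gamma(f)+1/n. \tag{3}$$
It is measurable, since all suprema and infima involved are countable.

The idea of testing each $f$ on its own class $\mathcal I_{d_f}$ is that of [10]. Using pairs of sets amounts to using signed test functions, as in [9], and yields the factor $3$.

**Lemma 2.** *Suppose that Assumption 2 holds. Let $(\widehat P(A))_{A\in\mathcal I_\infty}$ be any real-valued statistics and put $\Delta_d=\sup_{A\in\mathcal I_d}|\widehat P(A)-P(A)|$. Then the estimator defined by (3) satisfies, for all $f\in\mathcal F$,*
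$$d_1(f_0,\hat f)\le3\,d_1(f_0,f)+4\Delta_{d_f}+1/n .$$

## 5. Proofs

### 5.1. Proof of Proposition 1

Let $h=|I|$, so that $|\mathbb 1_I^\star(t)|\le\min\{h,2/|t|\}$. By Assumption 1, $|q^\star(t)|^{-2}$ is at most $2\kappa_1$ on $T_1$ and at most $2\kappa_2|t|^{2\beta}$ on $T_2$. Plancherel's theorem gives $\int|\psi_{1,I}|^2\le2\kappa_1h$ and
$$\int|\psi_{2,I}|^2\le\frac{\kappa_2}{\pi}\int\min\Big\{h^2,\frac4{t^2}\Big\}|t|^{2\beta}\,\mathrm dt=\frac{2^{3+2\beta}\kappa_2\,h^{1-2\beta}}{\pi(1+2\beta)(1-2\beta)}\le\frac{2\kappa_2}{s_2}\,h^{2s_2},$$
where we used $2^{2\beta}\le1+2\beta$. The density of $Y$ is bounded by $M$, so (2) follows.

The functions $\psi_{i,I}$ are real because their Fourier transforms are Hermitian. Each $\mu_i$ is additive because (1) is linear in $\mathbb 1_I$ and $Y$ has a density.

Finally, let $\psi=\psi_{1,I}+\psi_{2,I}$. The function $x\mapsto\int\psi(x+u)q(u)\,\mathrm du$ belongs to $\mathbb L^2(\mathbb R)$ and has Fourier transform $\psi^\star\,\overline{q^\star}=\mathbb 1_I^\star$. It thus equals $\mathbb 1_I$ almost everywhere. Since $\mathbb E|\psi(Y)|<\infty$, we may integrate it against $f_0$ and apply Fubini's theorem to get $\mathbb E[\psi(Y)]=P(I)$. ∎

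### 5.2. Proof of Lemma 1

Let $\mu=\mathbb E[\psi(Y)]$. The variables $U_k=(Z_k-\mu)^2$ are independent and satisfy $\mathbb E[U_k]\le4mv^2/n$. Indeed, if $b\ge1$, then $\mathbb E[U_k]\le v^2/b$ and $b\ge n/(4m)$. If $b=0$, then $U_k=\mu^2\le v^2$ and $n<2m$.

At least $m$ of the $Z_k$ are no closer to $\mu$ than their median is. Hence
$$|\operatorname{Med}_m(\psi)-\mu|^{2m}\le\sum_S\prod_{k\in S}U_k,$$
where $S$ runs over the $m$-element subsets of $\{1,\dots,2m-1\}$. There are at most $4^m$ of them. By independence, the right-hand side has expectation at most $(16mv^2/n)^m$. ∎

### 5.3. Proof of Proposition 4

For $i\in\{1,2\}$, let
$$W_i=\max_J\frac{|\operatorname{Med}_{m_i}(\psi_{i,J})-\mu_i(J)|}{|J|^{s_i}},$$
where $J$ runs over the non-empty members of $\mathcal J$ with endpoints in $2^{-m_i}\mathbb Z$. There are at most $2^{2m_i}$ of them. Bound $W_i^{2m_i}$ by the corresponding sum of $2m_i$-th powers. Jensen's inequality, Lemma 1 and (2) then give
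$$\mathbb E[W_i]\le8\sigma_i\sqrt{\frac{m_i}{n}}\le12\,\sigma_i\sqrt{\frac{\log n}{s_in}}. \tag{4}$$
For the last step, note that $(\log_2n)/s_i\ge2$, whence $m_i\le\frac32(\log_2n)/s_i\le\frac94(\log n)/s_i$.

For $I\in\mathcal J$, the set $I\setminus I^{(i)}$ is a disjoint union of at most two members of $\mathcal J$, each of length at most $2^{-m_i}\le n^{-1/s_i}$. By additivity and (2), $|\mu_i(I)-\mu_i(I^{(i)})|\le2\sigma_i/n$. Therefore
$$\big|\operatorname{Med}_{m_i}(\psi_{i,I^{(i)}})-\mu_i(I)\big|\le W_i|I|^{s_i}+2\sigma_i/n. \tag{5}$$

We claim that every $A\in\mathcal I_d$ satisfies
$$|\widehat P(A)-P(A)|\le\sum_{i=1}^2\Big(W_i+\frac{2\sigma_i}{\sqrt n}\Big)d^{1-s_i}. \tag{6}$$
Let $I_1,\dots,I_k$ be the components of $A$, so that $k\le d$.

- If $k\le n$, we sum (5) over the components and over $i$. We obtain (6) because $\sum_l|I_l|^{s_i}\le k^{1-s_i}$ by concavity, and $k/n\le\sqrt{k/n}\le k^{1-s_i}/\sqrt n$.
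- If $k>n$, the left-hand side of (6) is $P(A)\le P([0,1))\le\sigma_1+\sigma_2$, while $d^{1-s_i}\ge\sqrt n$.

We now take the supremum over $A$ in (6), and then expectations. By (4) and $(\log n)/s_i\ge1$, the result is at most
$$14\sum_{i=1}^2\sigma_id^{1-s_i}\sqrt{\frac{\log n}{s_in}}=14\sqrt{\frac{M\log n}{n}}\Big(2\sqrt{\kappa_1d}+\sqrt{2c_\beta\kappa_2d^{1+2\beta}}\Big).$$
The Cauchy–Schwarz inequality and $14\sqrt6\le35$ complete the proof. ∎

### 5.4. Proofs of Lemma 2 and Theorem 2

For integrable $f,g$ and any $d$, we have $\|f-g\|_{(d)}\le d_1(f,g)$, since $|\mathbb 1_A-\mathbb 1_B|\le\mathbb 1_{[0,1]}$. Equality holds when $f,g\in\mathcal F$ and $d=\min\{d_f,d_g\}$. Indeed,
$$d_1(f,g)=\int_{[f>g]}(f-g)-\int_{[g>f]}(f-g),$$
and by Assumption 2 both sets can be approximated in Lebesgue measure by members of $\mathcal I_d$.

Let $f\in\overline{\mathcal F}$ and $d=\min\{d_f,d_{\hat f}\}$. The triangle inequality and (3) give
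$$d_1(f,\hat f)=\|f-\hat f\|_{(d)}\le\gamma(f)+\gamma(\hat f)\le2\gamma(f)+1/n .$$
Moreover,
$$\gamma(f)\le\|f-f_0\|_{(d_f)}+\|P-\widehat P\|_{(d_f)}\le d_1(f_0,f)+2\Delta_{d_f}.$$
As $d_1(f_0,\hat f)\le d_1(f_0,f)+d_1(f,\hat f)$, Lemma 2 holds for $f\in\overline{\mathcal F}$. It extends to $\mathcal F$ by the last part of Assumption 2, because $\Delta_d$ is non-decreasing in $d$.

To obtain Theorem 2, take expectations in Lemma 2 for a fixed $f$, apply Proposition 4 with $d=d_f$, and take the infimum over $f$. ∎

### 5.5. Proof of Theorem 3

Only the probability estimator changes. We combine Lemma 1 with the dyadic argument familiar from Kolmogorov's continuity criterion. Medians of a fixed number of variables serve a similar purpose in the wavelet regression method of [1].

A dyadic interval of level $j\ge0$ is an interval $[k2^{-j},(k+1)2^{-j})\subset[0,1)$ with $k$ an integer. Each $A\in\mathcal I_d$ is partitioned by the finite family $\mathcal D(A)$ of maximal dyadic intervals that it contains.

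This family has at most $K_j=\min\{2d,2^j\}$ members of level $j$. This is clear for $j=0$. For $j\ge1$, the parent of such a member meets $A$ without being contained in it, so its interior contains one of the at most $2d$ endpoints of the components of $A$. By maximality, distinct members of level $j$ have distinct, hence disjoint, parents.

We now take $m_i=\lceil1/s_i\rceil\le3/(2s_i)$ and set
$$\widetilde P(A)=\sum_{J\in\mathcal D(A)}\sum_{i=1}^2\operatorname{Med}_{m_i}(\psi_{i,J}).$$
The estimator $\tilde f$ is defined by (3) with $\widetilde P$ in place of $\widehat P$. Hölder's inequality, applied at each level, gives $\sup_{A\in\mathcal I_d}|\widetilde P(A)-P(A)|\le\sum_{i=1}^2\sum_{j\geq 0}R_{i,j}$, where
$$R_{i,j}=K_j^{1-1/(2m_i)}\Big(\sum_{J\text{ of level }j}\big|\operatorname{Med}_{m_i}(\psi_{i,J})-\mu_i(J)\big|^{2m_i}\Big)^{1/(2m_i)} .$$

Fix $i$ and drop it from the notation. By Lemma 1, (2) and $1/(2m)\le s/2$,
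$$\mathbb E[R_j]\le4\sigma\sqrt{\frac mn}\;K_j\Big(\frac{2^j}{K_j}\Big)^{s/2}2^{-js}\le4\sigma\sqrt{\frac mn}\;(2d)^{1-s}\min\Big\{\frac{2^j}{2d},\frac{2d}{2^j}\Big\}^{s/2}.$$
The second step is an equality when $2^j\ge2d$, and follows from $1-s\ge s/2$ otherwise. Summed over $j$, the last factor gives two geometric series, with total at most $2/(1-2^{-s/2})\le8/s$. Hence
$$\sum_{j\ge0}\mathbb E[R_j]\le80\,\sigma s^{-3/2}d^{1-s}/\sqrt n .$$

Adding the bounds for $i=1$ and $i=2$ yields
$$\begin{aligned}\mathbb E\Big[\sup_{A\in\mathcal I_d}|\widetilde P(A)-P(A)|\Big]&\le80\sqrt{\frac Mn}\Big(4\sqrt{\kappa_1d}+\sqrt{2c_\beta^2\kappa_2d^{1+2\beta}}\Big)\\&\le340\sqrt{M\,\frac{\kappa_1d+c_\beta^2\kappa_2d^{1+2\beta}}n}.\end{aligned}$$
Theorem 3 now follows from Lemma 2. ∎
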